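# THE OPTIMAL LEARNING RATE OF A TEAM OF AUTOMATA IN A BINARY CODED SEARCH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A team of $N\ge2$ two-action automata selects the binary digits of the argument of a noisy function. Each automaton observes only its own action and the common response. Among all reinforcement schemes which converge for every function with a unique minimizer, we determine the supremum of the orders $\nu$ for which the action probabilities converge almost surely at the rate $n^{-\nu}$. For Gaussian noise or binary responses, it equals $1/N$ if the automata remember all their actions, and $1/(N+1)$ if they keep $O(\log n)$ bits about them. It equals $1/(2N-1)$ if, in addition, the probabilities change by $O(1/n)$ per step. One formula covers all intermediate polynomial memories and correction factors. For a restricted class of functions, $N$ is replaced by a Hamming radius, provided that this radius is at least two and satisfies an exactness condition.

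**Keywords:** learning automata; global optimization; convergence rate; binary coding; information theory

## 1. INTRODUCTION

An optimization problem on $2^N$ points can be shared among $N$ learning automata by giving each of them one binary digit. Only $N$ probabilities have then to be adjusted. This economy has a cost. The digits are drawn independently, so a team which is settling on one point rarely tries a distant one. When it does, no member of the team knows that this has happened.

Reward-inaction teams with a common payoff improve their mean performance (Narendra and Wheeler, 1983), but may stop at a local optimum. Global optimality, in various asymptotic senses, has been obtained by adding random perturbations (Thathachar and Phansalkar, 1995) or internal states (Marden *et al.*, 2014). Individual exploration at a rate such as $n^{-1/N}$ makes every joint action occur infinitely often (Chapman *et al.*, 2013). These works analyze particular schemes.

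Najim *et al.* (2002) considered a binary coded Bush–Mosteller team with correction factor $\gamma/(n+a)$, assisted by a central table of empirical means. They announced almost sure convergence of the probabilities at every order $\nu<1/2-2N\gamma$, and observed that this order decreases with the size of the team. Their observation raises a question about the architecture itself. How much speed must be lost by dividing the search among $N$ automata, whatever the reinforcement scheme?

This paper gives the exact order. It depends on the memory of the automata, on the correction factor, and on a radius determined by the code and the class of functions. The attainability result needs only centered noise of bounded variance. The converse holds for a family of noise laws which includes Gaussian noise and binary responses, under the condition on the radius stated in Section 3. It also shows that the announced rate cannot hold for $N\ge3$ and small $\gamma$, for that algorithm or for any other team.

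The closest rate results concern mixed equilibria of two-player competitive games. Fiegel *et al.* (2025) prove that uncoupled last-iterate convergence with bandit feedback is slower than convergence of averages. Cheng *et al.* (2026) obtain a sharp almost sure rate in a known game, for players who signal through small biases. Communication through actions is also familiar in multiplayer bandits (Boursier and Perchet, 2019).

Our converse starts from the change of environment of Lai and Robbins (1985) and borrows two ideas from communication complexity. The first is an auxiliary variable which makes the players independent (Bar-Yossef *et al.*, 2004). The second is that the advantage in detecting a coincidence is linear in the information exchanged (Braverman and Moitra, 2013; Göös and Watson, 2016). Liu (2021) treats the related estimation problem for two parties with independent samples and a noiseless link. In a team, the samples are chosen adaptively, and the only link is the noisy function being optimized. Lemmas 3–5 deal with this situation.

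Section 2 describes the teams. Section 3 states the problem and constructs an algorithm. Section 4 proves that its order cannot be improved. Examples are given in Section 5, and Section 6 concludes.

## 2. STOCHASTIC LEARNING AUTOMATA

At time $n$, automaton $k\in\{1,\dots,N\}$ selects an action $u_n^k\in\{0,1\}$. The environment receives the word $u_n=(u_n^1,\dots,u_n^N)$ and returns the same real response $y_n$ to all the automata. Let $\mathcal F_n=\sigma(u_t,y_t;\,t\le n)$. Given $\mathcal F_{n-1}$, the actions are independent, with

$$p_n^k=\mathbf P\{u_n^k=1\mid\mathcal F_{n-1}\}.$$

Automaton $k$ has a register $z_n^k\in\{0,1\}^{m_n}$ with a fixed initial value. Its reinforcement scheme consists of arbitrary measurable maps

$$p_n^k=P_n^k(z_n^k;\,y_1,\dots,y_{n-1}),\qquad z_{n+1}^k=Z_n^k(z_n^k,u_n^k;\,y_1,\dots,y_n).\tag{1}$$

Thus an automaton knows the time, its own index and the past responses. Only information about its own past actions is charged to the register.

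For $\mu,\kappa\in[0,1]$, the team is of **type $(\mu,\kappa)$** if

$$m_n=O(n^\mu\log n),\qquad |p_{n+1}^k-p_n^k|=O(n^{-\kappa}),\tag{2}$$

uniformly over all sequences of actions and responses. Type $(1,0)$ imposes no restriction, and contains every scheme based on an automaton's own actions and inputs. The value $\kappa=1$ corresponds to a correction factor of order $1/n$.

For comparison, a team is called **centralized** if the $p_n^k$ may be arbitrary functions of the whole past. Its actions are still conditionally independent. The algorithm of Najim *et al.* (2002) is of this kind, since its table is indexed by joint actions.

We write $|u|$ for the number of ones in $u$, $e_k$ for the $k$th unit word, $1_S$ for the indicator word of a set $S$, and $\oplus$ for addition modulo 2. The closed Hamming ball with center $v$ and radius $\rho$ is $B(v,\rho)$.

## 3. OPTIMIZATION ALGORITHM

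Let $\mathcal C$ be a known class of real functions on $\{0,1\}^N$, each with a unique minimizer. The function $f\in\mathcal C$ is unknown, and its minimizer is denoted by $\alpha$. The responses are $y_n=f(u_n)+w_n$, where:

- **(H1)** $\mathbf E\{w_n\mid\mathcal F_{n-1},u_n\}=0$;
- **(H2)** $\mathbf E\{w_n^2\mid\mathcal F_{n-1},u_n\}\le\sigma^2$ for some constant $\sigma$, which need not be known.

As in Najim *et al.* (2002), the error is measured by

$$W_n=\frac{1-\mathbf P\{u_n=\alpha\mid\mathcal F_{n-1}\}}{\mathbf P\{u_n=\alpha\mid\mathcal F_{n-1}\}}.$$

This quantity is at least $\max_k|p_n^k-\alpha^k|$, and is of the same order when that maximum is small. The team is **optimal on $\mathcal C$** if $W_n\to0$ almost surely for every $f\in\mathcal C$.

The **radius** $r(f)$ is the least integer $\rho\ge2$ with the following property: for some $\delta>0$, every $g\in\mathcal C$ with $|g-f|<\delta$ on $B(\alpha,\rho)$ has minimizer $\alpha$. Clearly $r(f)\le N$. The radius is **exact** if some $g\in\mathcal C$ with a different minimizer coincides with $f$ on $B(\alpha,r(f)-1)$.

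The critical order will be

$$\nu^*(r)=\min\left\{\frac1r,\ \max\left[\frac1{2r-1},\ \frac{\mu}{r-1},\ \min\left(\frac1{r+1},\frac{3-2\kappa}{3(r-1)}\right)\right]\right\}.\tag{3}$$

*Parameters.* Fix numbers $0<\nu_\rho<\nu^*(\rho)$ for $\rho=2,\dots,N$. When the radius $\rho$ is in use, write

$$\nu=\nu_\rho,\qquad \lambda=\max(\nu,\kappa/3)<1/2.$$

By (3), there is $\theta>0$ such that, for every $\rho$, we have $\rho\nu+\theta<1$, $2\lambda+\theta<1$, and at least one of

$$\text{(A)}\ \ (2\rho-1)\nu+\theta<1,\qquad \text{(B)}\ \ (\rho-1)\nu+2\lambda+2\theta<1,\qquad \text{(C)}\ \ (\rho-1)\nu+\theta<\mu.$$

Choose one valid case for each $\rho$.

*Levels.* The team usually stays near a candidate word $v$. Automaton $k$ *deviates* when it plays $1-v^k$, and its *level* is its probability of deviating. The mean response $F(q)$ at the levels $q\in[0,1]^N$ is affine in each coordinate, and $F(1_S)=f(v\oplus1_S)$.

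A *slow move* begun at time $t$ changes the probabilities linearly to prescribed values in $t$ steps.

*Transmission.* Suppose that the team is at levels $q\in[0,1/2]^N$ and that automaton $k$ wishes to send a bit $b$. A *pulse* begun at time $t$ consists of four stretches of $L=\lceil t^{2\lambda+\theta}\rceil\le t$ steps. In these stretches automaton $k$ successively waits, raises its level linearly by $bt^{-\lambda}/2$, holds it, and returns linearly. The other levels do not change.

The *reading* is the average response in the third stretch minus that in the first, multiplied by $2t^\lambda$. The pulse is decoded as 1 if the reading exceeds $t^{-\theta/4}$, and as 0 otherwise. A bit is sent by $J$ consecutive pulses and decoded by majority, where $J\ge8/\theta$ is a fixed odd integer. All the automata, including the sender, use the decoded value.

*Rounds.* The algorithm proceeds in rounds. A round begun at time $n$ has tolerance $\delta_n=n^{-\theta/4}$. A table $\hat f$ *certifies* $(v,\rho)$ if every $g\in\mathcal C$ with $|g-\hat f|<\delta_n$ on $B(v,\rho)$ has minimizer $v$. There are two kinds of rounds, and the first round is a survey.

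In a **survey**, the team moves slowly to each word in turn and plays it $n$ times. The average responses form $\hat f$. Let $v$ minimize $\hat f$, with ties broken by a fixed rule. If some $(v,\rho)$ with $2\le\rho\le N$ is certified, the team moves slowly to $v$ and begins a check with the least such $\rho$. Otherwise it begins another survey.

A **check of $(v,\rho)$** starts with all levels zero and has four steps.

1. Play $v$ for $n$ steps, and let $\hat f(v)$ be the average response.
2. Each automaton in turn sends the bit 1. If one of these bits is decoded as 0, end the round and begin a survey.
3. Estimate $f$ on the rest of $B(v,\rho)$ as described below, ending with all levels zero.
4. Begin a check of $(v,\rho')$, where $\rho'\in\{2,\dots,\rho\}$ is the least certified radius. If there is none, begin a survey.

For step 3, put $\ell=\lceil n^\nu\rceil\ge2$.

*Case (A).* For each nonempty set $U$ of at most $\rho$ automata, move slowly to the levels $\ell^{-1}1_U$ and stay there for $n$ steps. Automaton $k=\min U$ adds up the responses at the steps where it deviates. It rounds each response to the nearest multiple of $1/n$ and confines its sum to $[-n^3,n^3]$. Multiplied by $\ell/n$, this sum estimates $F(e_k+\ell^{-1}1_{U\setminus\{k\}})$.

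The team then moves slowly to level zero and transmits the sums, with $O(\log n)$ bits each. The table is obtained by inserting the estimates in the identity

$$F(1_S)=\sum_{U:\ k\in U\subseteq S}\ell^{|U|-1}(1-\ell)^{|S\setminus U|}\,F\big(e_k+\ell^{-1}1_{U\setminus\{k\}}\big),\qquad k=\min S,\tag{4}$$

which is linear extrapolation in each coordinate of $S\setminus\{k\}$.

*Cases (B) and (C).* Move all levels slowly to $1/\ell$. Play $K=\lceil\ell^{\rho-1}n^\theta\rceil$ *segments* of $\ell$ steps, and then move slowly back to zero. In each segment, every automaton records the time of its first deviation, if any, with $O(\log n)$ bits.

In case (B), the records are transmitted and erased after each segment, with the team at level $1/\ell$. In case (C), they are stored and transmitted after the return to zero.

The records of a segment determine the first step at which anyone deviated, and the set $S$ of automata which deviated then. The response at this step is a sample of $f(v\oplus1_S)$. The table consists of the averages of these samples. Entries left undefined by missing samples or invalid messages are set to zero.

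All the automata follow the same schedule, because it is computed from the responses alone.

**Lemma 1.** *Assume (H1) and (H2), and let $c>0$. Almost surely, all but finitely many transmitted bits are decoded as 0 if $b\,\partial_kF(q)\le0$, and as 1 if $b\,\partial_kF(q)\ge c$.*

**Proof.** Given the past, a reading has mean $b\,\partial_kF(q)$ and variance $O(t^{2\lambda}/L)=O(t^{-\theta})$. Call the pulse faulty if the reading differs from its mean by more than $t^{-\theta/4}$. This has conditional probability $O(t^{-\theta/2})$.

The probability that a bit begins at time $t$ and has a majority of faulty pulses is therefore $O(t^{-J\theta/4})=O(t^{-2})$. The claim follows from the Borel–Cantelli lemma, since the threshold tends to zero. ∎

The *ideal table* of a round is the table which would be obtained if all bits in step 3 were decoded correctly. For a survey it is the actual table.

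**Lemma 2.** *The algorithm is of type $(\mu,\kappa)$. During checks with radius $\rho$, the levels at time $t$ are $O(t^{-\nu_\rho})$. Under (H1) and (H2), almost surely all but finitely many ideal tables have error at most $\delta_n/2$ in every entry.*

**Proof.** A slow move begun at time $t$ has increments at most $1/t$ and ends by time $2t$. A pulse has increments at most $t^{-3\lambda}\le t^{-\kappa}$ and ends by time $5t$. The register holds $O(\log n)$ bits in cases (A) and (B), and $O(K\log n)=O(n^\mu\log n)$ bits in case (C). This proves (2).

Pulses add $O(t^{-\nu})$ to the levels. It is therefore enough to show that, in a check begun at time $n$, the slow return to zero ends at a time $O(n)$. Steps 1 and 2 end at such a time, and a bounded number of slow moves multiplies the time by a bounded factor. The stays in case (A) last $O(n)$ steps. The segments last $K\ell=O(n^{\rho\nu+\theta})=o(n)$ steps in total.

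In case (B), let $n_1=O(n)$ be the start of the first segment. There are $O(K\log n)$ pulses, and those begun before time $2n_1$ last

$$O\big(n^{(\rho-1)\nu+2\lambda+2\theta}\log n\big)=o(n)$$

steps in total. For large $n$, all segments and pulses thus end before time $2n_1$. This proves the bound on the levels.

We now show that each ideal entry has error greater than $\delta_n/2$ with conditional probability $O(n^{-\theta/2})$. For an average of $n$ responses at a fixed word, this is Chebyshev's inequality.

In case (A), the estimates before rounding and confinement are unbiased, with variance $O(\ell/n)$. Rounding changes them by at most $\ell/n$. By Markov's inequality, confinement acts with probability $O(n^{-2})$. The coefficients in (4) are at most $\ell^{\rho-1}$ in absolute value. Apart from confinement, the mean square error is therefore $O(\ell^{2\rho-1}/n)=O(n^{-\theta})$, which suffices.

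In cases (B) and (C), a segment gives a sample for $S$ with probability

$$\sum_{i=0}^{\ell-1}(1-1/\ell)^{Ni+N-|S|}\,\ell^{-|S|}\ \ge\ 4^{-N}\ell^{1-|S|}.$$

For $1\le|S|\le\rho$, the number of samples is thus binomial with mean $\bar K\ge4^{-N}n^\theta$. Whether a step is a sample is determined by the actions up to that step. Hence the sum of the sampled noises is a martingale with second moment at most $\sigma^2\bar K$. Except with probability

$$\frac4{\bar K}+\frac{16\sigma^2}{\delta_n^2\bar K}=O(n^{-\theta/2}),$$

there are at least $\bar K/2$ samples and the noise sum is at most $\delta_n\bar K/4$ in absolute value.

The starting time at least doubles from each round to the next. The Borel–Cantelli lemma completes the proof. ∎

**Remark.** With binary responses, the algorithm does not need free access to past responses. Append to each record the response at the recorded step. Everything else is then computed from the records, the time and a bounded number of counters of $O(\log n)$ bits. The total memory therefore satisfies (2).

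## 4. ASYMPTOTIC PROPERTIES

The converse requires the environment to be really noisy.

- **(H3)** Given $\mathcal F_{n-1}$ and $u_n$, the response has a positive density $\varphi(y;f(u_n))$ with respect to a fixed $\sigma$-finite measure $dy$. For all $a>0$ and all values $x,x'$ taken by functions in $\mathcal C$,
$$\int\varphi(y;x)^{a+1}\varphi(y;x')^{-a}\,dy<\infty.$$

Assumptions (H1)–(H3) hold for independent centered Gaussian noise of fixed positive variance. They also hold for binary responses with means in $(0,1)$.

**Theorem.** *Let $N\ge2$ and $\mu,\kappa\in[0,1]$.*

*(i) For any numbers $0<\nu_\rho<\nu^*(\rho)$, the algorithm of Section 3 is a team of type $(\mu,\kappa)$. Under (H1) and (H2), it satisfies, for every $f\in\mathcal C$,*

$$W_n\overset{a.s.}{=}O\big(n^{-\nu_{r(f)}}\big).$$

*(ii) Assume (H3), and let $f\in\mathcal C$ have exact radius $r$. Every team of type $(\mu,\kappa)$ which is optimal on $\mathcal C$ satisfies, under $f$,*

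$$\limsup_{n\to\infty}n^\nu W_n\overset{a.s.}{=}\infty\qquad\text{for all }\nu>\nu^*(r).$$

*For a centralized team which is optimal on $\mathcal C$, the same holds for all $\nu>1/r$.*

The three basic orders have a simple interpretation. At level $\varepsilon$, a word at distance $r$ occurs with frequency $\varepsilon^r$. The response carries about $\varepsilon^2$ bits per step from one automaton to the others. This is enough to compare only a fraction of about $\varepsilon$ of their histories, which leaves $\varepsilon^{r+1}$. An automaton working alone sees a shift of size $\varepsilon^{r-1}$ on a fraction $\varepsilon$ of the steps, which gives information $\varepsilon^{2r-1}$. In each case the resulting series must diverge.

**Proof of (i).** Put $r=r(f)$. We consider only rounds which begin sufficiently late.

By Lemma 1, step 2 of a check succeeds exactly when $\partial_kF(0)=f(v\oplus e_k)-f(v)>0$ for every $k$. There are finitely many words $v$, and $1/\ell\to0$. In the successful case, the derivatives $\partial_kF$ at the levels used for transmission are therefore bounded below by a positive constant. All bits in step 3 are then decoded correctly. By Lemma 2, every table which is actually computed has error at most $\delta_n/2$.

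Such a table cannot certify a word $v\ne\alpha$, because $f$ itself is within tolerance. It certifies $(\alpha,\rho)$, for the radii which it covers, exactly when $\rho\ge r$. Indeed, for $\rho\ge r$ this follows from the definition of $r$, since $3\delta_n/2\to0$. For $2\le\rho<r$, some $g\in\mathcal C$ with another minimizer satisfies $|g-f|<\delta_n/2$ on $B(\alpha,\rho)$, and prevents certification.

Consequently, a survey is followed by a check of $(\alpha,r)$. So is a check of $(\alpha,\rho)$ with $\rho\ge r$. Any other check is followed by a survey. Eventually all rounds are checks of $(\alpha,r)$, and Lemma 2 gives the rate. ∎

We turn to (ii). Relabel the actions so that $\alpha=0$. Fix $g\in\mathcal C$ with another minimizer, such that $g(u)=f(u)$ for $|u|<r$. For $s\in[0,1]$, put

$$\varphi_s(y|u)=(1-s)\varphi(y;f(u))+s\varphi(y;g(u)),$$

$$\varphi^*(y)=\max_{s,u}\varphi_s(y|u),\qquad \varphi_*(y)=\tfrac12\min_{s,u}\varphi_s(y|u),\qquad \Lambda=\varphi^*/\varphi_*.$$

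By (H3), $\int\Lambda^a\varphi^*dy<\infty$ for every $a>0$. In Lemmas 3–5, the constants $C$ depend only on $N$, $f$, $g$ and $\varphi$. We write $D$ for relative entropy, and $P_q$ for the product law on words with means $q$.

The first lemma attaches a label to each response. The labels are used only in the analysis, and the automata do not see them.

**Lemma 3.** *Let $s\in[0,1]$ and $0<\varepsilon\le1/2$. There are a finite set of labels $d$, containing a label $\star$, and densities $\psi(y,d|u)$ with the following properties.*

*(a) $\sum_d\psi(y,d|u)=\varphi_s(y|u)$ and $\psi(y,\star|u)=\varphi_*(y)$.*

*(b) For fixed $(y,d)$, the function $u\mapsto\psi(y,d|u)$ is a product of nonnegative functions of single digits.*

*(c) For $q,q'\in[0,\varepsilon]^N$, the densities $\pi_q(y,d)=\sum_uP_q(u)\psi(y,d|u)$ are positive, and*

$$D(\pi_q\|\pi_{q'})\le C\|q-q'\|_\infty^2.$$

**Proof.** Fix $y$ and put $\eta=2^{-N}\varepsilon/\Lambda$. Order the words coordinatewise. Define, by downward induction on $|u|$,

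$$c_u=\varphi_s(y|u)-\varphi_*-\sum_{v\ge u,\ v\ne u,\ |v|\ge2}c_v\,\eta^{|v|-|u|}.$$

Since $2^N\eta\varphi^*\le\varphi_*/2$, induction gives $\varphi_*/2\le c_u\le\varphi^*$.

The labels other than $\star$ are the indices $k=1,\dots,N$ and the words $v$ with $|v|\ge2$. Set

$$\psi(y,k|u)=\frac{c_0}{N}\mathbf 1\{u=0\}+c_{e_k}\mathbf 1\{u=e_k\},\qquad \psi(y,v|u)=c_v\,\eta^{|v|-|u|}\mathbf 1\{u\le v\}.$$

Properties (a) and (b) follow directly.

For (c), use $D(\pi_q\|\pi_{q'})\le\sum_d\int(\pi_q-\pi_{q'})^2/\pi_{q'}\,dy$. The label $\star$ contributes zero. For a label $k$, we have $\pi_q\ge\varphi_*/C$, and the partial derivatives in $q$ are at most $2\varphi^*$ in absolute value. For a label $v$,

$$\pi_q(y,v)=c_v\prod_{k:\,v^k=1}\big(q^k+\eta(1-q^k)\big)\prod_{k:\,v^k=0}(1-q^k).$$

This is at least $2^{-N}c_v\eta^{|v|}$, and its partial derivatives are at most $c_v(2\varepsilon)^{|v|-1}$ in absolute value. Since $2|v|-2\ge|v|$, every integrand is at most $C\varphi^*\Lambda^N\|q-q'\|_\infty^2$. ∎

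A **block** with parameters $(T,\varepsilon,\gamma,m)$ is a run of $T$ steps of the following form. The probability $q_t^k$ of the action $u_t^k=1$ is a function of the earlier responses and the earlier actions of automaton $k$ in the block. Along all sequences,

$$q_t^k\le\varepsilon\le1/2,\qquad |q_{t+1}^k-q_t^k|\le\gamma.$$

At the end, each automaton outputs $M^k\in\{0,1\}^m$, a function of its own actions and all the responses. Put $M=(M^1,\dots,M^N)$ and

$$I=m+T\min(\varepsilon^2,\gamma^{2/3}).$$

Let $\mathbf P_s$ be the law of the block when $(y_t,d_t)$ is drawn from $\psi(\cdot|u_t)$. Define

$$V=(y_1,d_1,\dots,y_T,d_T,M),\qquad \chi_t=\mathbf 1\{d_t=\star\},$$

$$x_t^k=\mathbf E_s\{u_t^k-q_t^k\mid V\}\ge-\varepsilon,\qquad \omega(x)=\min(x^2/\varepsilon,|x|).$$

The next lemma limits what $V$ reveals about the actions at the starred times.

**Lemma 4.** *For every $k$, $\ \sum_{t=1}^T\mathbf E_s\{\chi_t\,\omega(x_t^k)\}\le CI$.*

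**Proof.** We first approximate $(q_t)$ by a predictable sequence $(\tilde q_t)$. It will belong to a fixed finite set $\Gamma$ of sequences in $[0,\varepsilon]^N$, and satisfy

$$\ln|\Gamma|+\sum_t\|q_t-\tilde q_t\|_\infty^2\le CT\min(\varepsilon^2,\gamma^{2/3}).\tag{5}$$

If $\varepsilon^2\le\gamma^{2/3}$, take $\tilde q_t=0$. Otherwise $\gamma<1$, and we cut the block into windows of length $\lceil\gamma^{-2/3}\rceil$. On each window, let $\tilde q_t$ be the first value of $q$, rounded down to multiples of $\gamma^{1/3}$. The error is at most $2\gamma^{1/3}$. The value $q_1$ is not random, and each coordinate moves by at most two grid steps between windows. Hence $|\Gamma|\le5^{NT\gamma^{2/3}}$, and (5) holds.

Define a second law $\mathbf Q$ for $(V,u_1,\dots,u_T)$ by generating $V$ first. Choose a sequence $(q_t')$ uniformly in $\Gamma$, draw the pairs $(y_t,d_t)$ independently from $\pi_{q_t'}$, and choose $M$ uniformly and independently. Then draw $u_1,u_2,\dots$ successively, with probabilities

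$$P_{q_t}(u)\,\psi(y_t,d_t|u)\big/\pi_{q_t}(y_t,d_t),\tag{6}$$

where $q_t$ is computed by the rules of the block. Keeping only the term $(\tilde q_t)$ in the mixture over $\Gamma$, we obtain

$$\frac{d\mathbf P_s}{d\mathbf Q}\le2^{Nm}|\Gamma|\prod_t\frac{\pi_{q_t}(y_t,d_t)}{\pi_{\tilde q_t}(y_t,d_t)}.$$

Under $\mathbf P_s$, the conditional density of $(y_t,d_t)$ given the past is $\pi_{q_t}$. Lemma 3(c) and (5) therefore give $D(\mathbf P_s\|\mathbf Q)\le CI$.

Let $\beta_t=\frac12\min(x_t^k/\varepsilon,1)$, regarded as a function of $V$ with values in $[-1/2,1/2]$. Put

$$G=\sum_t\chi_t\big[\beta_t(u_t^k-q_t^k)-\varepsilon\beta_t^2\big].$$

When $d_t=\star$, the law (6) is $P_{q_t}$. A Bernoulli variable $X$ of mean $q\le\varepsilon$ satisfies

$$\mathbf E\,e^{\beta(X-q)}\le e^{q(e^\beta-1-\beta)}\le e^{\varepsilon\beta^2},\qquad|\beta|\le1.$$

Conditioning on $V$ and then successively on the actions, we get $\mathbf E_{\mathbf Q}e^G\le1$. The entropy inequality gives

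$$\mathbf E_sG\le D(\mathbf P_s\|\mathbf Q)+\ln\mathbf E_{\mathbf Q}e^G\le CI.$$

Finally, $\mathbf E_sG=\sum_t\mathbf E_s\{\chi_t(\beta_tx_t^k-\varepsilon\beta_t^2)\}$, and $\beta_tx_t^k-\varepsilon\beta_t^2\ge\omega(x_t^k)/4$. ∎

**Lemma 5.** *For every $a>0$ and $\tau\ge1$, the total variation distance between the laws of $(y_1,\dots,y_T,M)$ under $f$ and under $g$ is at most*

$$C_a\Big[(T\varepsilon^{2r-1})^{1/2}+\tau\,\varepsilon^{r-1}I+T\tau^{-a}\Big].\tag{7}$$

**Proof.** Write $u^S=\prod_{k\in S}u^k$. Since $f=g$ on words of weight less than $r$, we have the multilinear expansion

$$\frac{\varphi_1(y|u)-\varphi_0(y|u)}{\varphi_*(y)}=\sum_{|S|\ge r}h_S(y)\,u^S.$$

Each coefficient is an alternating sum of values of the left side. Hence $|h_S|\le2^N\Lambda$ and $\int h_S\varphi_*\,dy=0$.

Let $A$ be an event determined by $(y_1,\dots,y_T,M)$. The joint density of actions and responses is $\prod_tP_{q_t}(u_t)\varphi_s(y_t|u_t)$, a polynomial in $s$. Differentiating it and using Lemma 3(a), we obtain

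$$\frac d{ds}\mathbf P_s(A)=\sum_{|S|\ge r}\sum_t\mathbf E_s\big\{\mathbf 1_A\,\chi_t\,h_S(y_t)\,u_t^S\big\}.\tag{8}$$

It suffices to bound the term of each $S$ by (7), uniformly in $s$ and $A$.

Fix $S$ and put $\zeta_t=\chi_th_S(y_t)$. By Lemma 3(a), $\zeta_t$ is independent of the pair formed by $u_t$ and the past. It has mean zero, and each of its moments is bounded. Define

$$L_t=\prod_{k\in S}q_t^k+\sum_{k\in S}(u_t^k-q_t^k)\prod_{j\in S\setminus\{k\}}q_t^j.$$

Then $\mathbf E_s\{u_t^S-L_t\}=0$ and $\mathbf E_sL_t^2\le C\varepsilon^{2r-1}$. The variables $\zeta_tL_t$ are martingale differences, so

$$\mathbf E_s\Big|\sum_t\zeta_tL_t\Big|\le C(T\varepsilon^{2r-1})^{1/2}.\tag{9}$$

Both $\mathbf 1_A$ and $\zeta_t$ are functions of $V$. What remains of the term of $S$ is therefore at most $\sum_t\mathbf E_s|\zeta_tR_t|$ in absolute value, where

$$R_t=\mathbf E_s\{u_t^S-L_t\mid V\}.$$

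For fixed $V$, the joint density factorizes over the automata. This holds for the action probabilities and the outputs by the definition of a block, and for the responses by Lemma 3(b). The $N$ action sequences are thus independent given $V$. Write $b_k=\mathbf E_s\{q_t^k\mid V\}\in[0,\varepsilon]$ and $x_k=x_t^k\ge-b_k$. With all indices ranging over $S$,

$$R_t=\prod_k(b_k+x_k)-\prod_kb_k-\sum_kx_k\prod_{j\ne k}b_j.$$

We bound $R_t$ from below only. Put $x_k'=\min(x_k,\varepsilon)$. Then $0\le b_k+x_k'\le b_k+x_k$ and $|x_k'|\le\varepsilon$. Replacing $x_k$ by $x_k'$ in the first product and expanding gives

$$R_t\ge-2^N\varepsilon^{|S|-2}\sum_k(x_k')^2-\varepsilon^{|S|-1}\sum_k(x_k-x_k').$$

Since $(x_k')^2/\varepsilon+(x_k-x_k')=\omega(x_k)$, the negative part of $R_t$ satisfies

$$R_t^-\le2^N\varepsilon^{r-1}\sum_k\omega(x_t^k).\tag{10}$$

Let $\zeta_t'=|\zeta_t|\mathbf 1\{|\zeta_t|\le\tau\}$, so that $\zeta_t'\le\tau\chi_t$. By independence,

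$$\mathbf E_s\{\zeta_t'R_t\}=\mathbf E_s\{\zeta_t'(u_t^S-L_t)\}=0.$$

The positive and negative parts of $\zeta_t'R_t$ therefore have the same mean. By (10) and Lemma 4,

$$\sum_t\mathbf E_s\{\zeta_t'|R_t|\}=2\sum_t\mathbf E_s\{\zeta_t'R_t^-\}\le C\tau\varepsilon^{r-1}I.\tag{11}$$

Finally $|R_t|\le N+2$, so the events $|\zeta_t|>\tau$ contribute at most $C_aT\tau^{-a}$. Adding this to (9) and (11), and integrating (8) over $s$, proves (7). ∎

**Proof of (ii).** Suppose that $\sup_{n\ge n_0}n^{\nu'}W_n<\infty$ with positive probability under $f$, for some $n_0$ and some $\nu'$ above the stated threshold. Choose $\nu$ strictly between the threshold and $\nu'$. Let

$$\Omega_j=\big\{p_n^k\le2^{-i\nu}\ \text{ for all }k,\ \text{all }i\ge j,\ \text{and }2^i\le n<2^{i+1}\big\}.$$

These events increase with $j$. There is $c>0$ such that $\mathbf P_f(\Omega_j)\ge2c$ for all large $j$. We show that $\mathbf P_g(\Omega_j)>0$ for some $j$. This contradicts optimality, because on $\Omega_j$ the team converges to the word $0$, which does not minimize $g$.

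*First case: $\nu>1/r$.* Here the team may be centralized. On $\Omega_j$, the probabilities $\mathbf P\{|u_n|\ge r\mid\mathcal F_{n-1}\}=O(n^{-r\nu})$ are summable. By the conditional Borel–Cantelli lemma, the event

$$\Omega'=\Omega_j\cap\{|u_n|<r\text{ for all }n>n_1\}$$

has positive $\mathbf P_f$-probability for some $j$ and $n_1$. It is a decreasing intersection of events in $\mathcal F_n$, $n>n_1$. On each of them, the likelihood ratio of $g$ to $f$ equals its value $\mathcal L>0$ at time $n_1$. Hence $\mathbf P_g(\Omega')=\mathbf E_f\{\mathcal L\mathbf 1_{\Omega'}\}>0$.

*Second case: $\nu^*(r)<\nu\le1/r$.* By (3),

$$(2r-1)\nu>1,\qquad(r-1)\nu>\mu,\qquad(r-1)\nu>1-\max(2\nu,2\kappa/3).\tag{12}$$

Let $\Sigma_i$ consist of the responses before time $2^i$ and the $N$ registers at time $2^i$. By (1) and (H3), $(\Sigma_i)$ is a Markov chain. Let $\mathcal K_i^f$ be its transition kernel under $f$, killed if some $p_n^k$ exceeds $2^{-i\nu}$ during $2^i\le n<2^{i+1}$. Define $\mathcal K_i^g$ in the same way.

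Fix a large $i$ and a value of $\Sigma_i$. Put $T=2^i$ and $\varepsilon=T^{-\nu}$. Run the team for $T$ steps with every probability replaced by its minimum with $\varepsilon$. Let $M^k$ consist of the final register of automaton $k$ and one bit telling whether its probability was ever reduced. This is a block with

$$\gamma=O(T^{-\kappa}),\qquad m=O(T^\mu\log T).$$

On the histories with no reduction, it has the same law as the original team. Apply Lemma 5 with $\tau=T^\vartheta$ and $a=2/\vartheta$. By (12), the bound (7) is $O(T^{-\vartheta})$ when $\vartheta>0$ is small. Thus

$$|\mathcal K_i^f\phi-\mathcal K_i^g\phi|=O(2^{-i\vartheta}),$$

uniformly in the starting value and in measurable $\phi$ with values in $[0,1]$.

Now $\mathbf P_f\{\Omega_j\mid\Sigma_j=x\}=\lim_i\mathcal K_j^f\cdots\mathcal K_i^f1(x)$, and likewise for $g$. Replacing the kernels one at a time gives

$$\big|\mathbf P_f\{\Omega_j\mid\Sigma_j=x\}-\mathbf P_g\{\Omega_j\mid\Sigma_j=x\}\big|=O(2^{-j\vartheta}),$$

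which is at most $c/2$ for large $j$.

The set of $x$ with $\mathbf P_f\{\Omega_j\mid\Sigma_j=x\}\ge c$ has positive probability under $f$. Since the response densities are positive, the laws of $\Sigma_j$ under $f$ and $g$ are equivalent. This set therefore has positive probability under $g$, and $\mathbf P_g(\Omega_j)>0$. ∎

**Corollary** *(on the size of the team).* *Assume (H1)–(H3). Let $\mathcal C$ consist of all functions with values in a given open interval and with a unique minimizer. For every $f\in\mathcal C$, the supremum of the almost sure orders attained by optimal teams of type $(\mu,\kappa)$ is $\nu^*(N)$. In particular, it equals*

$$\frac1N\ \text{ for type }(1,0),\qquad\frac1{N+1}\ \text{ for type }(0,0),\qquad\frac1{2N-1}\ \text{ for type }(0,1).$$

*For centralized teams it equals $1/N$.*

**Proof.** Lower the value of $f$ at the word opposite to $\alpha$ until it is below $f(\alpha)$. This changes the minimizer and leaves $f$ unchanged on $B(\alpha,N-1)$. Hence $r(f)=N$, the radius is exact, and the theorem applies. ∎

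The order $1/2-2N\gamma$ announced by Najim *et al.* (2002) exceeds $1/N$ when $N\ge3$ and $\gamma<(N-2)/(4N^2)$. In this range it is impossible under Gaussian noise, even with a central table.

## 5. EXAMPLES

Formula (3) gives the following values.

| Memory | Correction factor | Order | $r=2$ | $r=4$ | $r=8$ |
|---|---|---|---|---|---|
| $\mu\ge(r-1)/r$ | any $\kappa\in[0,1]$ | $1/r$ | $1/2$ | $1/4$ | $1/8$ |
| $\mu=0$ | $\kappa\le3/(r+1)$ | $1/(r+1)$ | $1/3$ | $1/5$ | $1/9$ |
| $\mu=0$ | $\kappa\ge3r/(4r-2)$ | $1/(2r-1)$ | $1/3$ | $1/7$ | $1/15$ |

With enough memory, observing the other automata brings no gain in order. With logarithmic memory and large $r$, the customary correction factor $1/n$ almost halves the order. The next two examples show how prior knowledge reduces the radius.

*Interactions of bounded degree.* Let $\mathcal C$ consist of the real polynomials of degree at most $j$ in the digits which have a unique minimizer, where $2\le j\le N$. The values on $B(\alpha,j)$ determine such a polynomial linearly, so $r(f)\le j$. For large $c$, the polynomial

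$$g(u)=f(u)-c\binom{|u\oplus\alpha|}{j}$$

is minimized only at the word opposite to $\alpha$. It agrees with $f$ on $B(\alpha,j-1)$. The radius is therefore $j$, and it is exact. For quadratic functions in Gaussian noise, the optimal order with logarithmic memory is $1/3$, whatever the size of the team.

*Unimodal functions.* Use the natural binary code

$$x(u)=x_{\min}+\frac{x_{\max}-x_{\min}}{2^N-1}\sum_{k=1}^Nu^k2^{k-1}.$$

Let $\mathcal C$ consist of the functions on this grid, with values in an open interval, which decrease strictly up to their minimizer and increase strictly after it. Suppose that $x(\alpha)$ is not an endpoint. Let $j$ be the length of the run of equal digits at the least significant end of $\alpha$.

The two grid neighbors of the minimizer lie at Hamming distances $1$ and $j+1$. Comparing $f(\alpha)$ with these two values identifies the minimizer. Lowering the more distant value below $f(\alpha)$ gives another function in $\mathcal C$. Hence the radius is $j+1$, and it is exact.

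Under (H1)–(H3), the optimal order for type $(0,0)$ is thus $1/(j+2)$. It depends on the last binary digits of the minimizer. With a Gray code, both neighbors lie at distance one, and part (i) of the theorem gives every order below $1/3$ for every minimizer.

## 6. CONCLUSIONS

The best almost sure learning order of a binary coded team is given by (3), under (H1)–(H3) and for an exact radius $r\ge2$. Independent randomization limits the order to $1/r$. Logarithmic memory lowers it to $1/(r+1)$. A correction factor of order $1/n$ then lowers it to $1/(2r-1)$. These limits apply to all reinforcement schemes of the corresponding type.

The results concern the action probabilities themselves, and give no lower bound on the time-averaged loss. They do not decide what happens at the critical order, or what the best order is when the ball of radius one already identifies the minimizer. The algorithm is designed to establish attainability, and its constants grow at least exponentially with $N$. Whether a simple recursive scheme reaches the same orders remains open.

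## 7. REFERENCES

Bar-Yossef, Z., T. S. Jayram, R. Kumar and D. Sivakumar (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences* **68**, 702–732.

Boursier, E. and V. Perchet (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *Advances in Neural Information Processing Systems* **32**.

Braverman, M. and A. Moitra (2013). An information complexity approach to extended formulations. *Proceedings of the 45th ACM Symposium on Theory of Computing*, 161–170.

Chapman, A. C., D. S. Leslie, A. Rogers and N. R. Jennings (2013). Convergent learning algorithms for unknown reward games. *SIAM Journal on Control and Optimization* **51**, 3154–3180.

Cheng, Y., J. Sun and B. Feng (2026). Last-iterate convergence with optimal regret from action counts alone. arXiv:2612.22793.

Fiegel, C., P. Ménard, T. Kozuno, M. Valko and V. Perchet (2025). The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *International Conference on Machine Learning*. arXiv:2604.16087.

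Göös, M. and T. Watson (2016). Communication complexity of set-disjointness for all probabilities. *Theory of Computing* **12**(9), 1–23.

Lai, T. L. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* **6**, 4–22.

Liu, J. (2021). A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211.

Marden, J. R., H. P. Young and L. Y. Pao (2014). Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization* **52**, 2753–2770.

Najim, K., A. S. Poznyak and E. Ikonen (2002). Learning automata-based optimization in a binary coded search space. *15th IFAC Triennial World Congress*, Barcelona.

Narendra, K. S. and R. M. Wheeler (1983). An N-player sequential stochastic game with identical payoffs. *IEEE Transactions on Systems, Man, and Cybernetics* **13**, 1154–1158.

Thathachar, M. A. L. and V. V. Phansalkar (1995). Learning the global maximum with parameterized learning automata. *IEEE Transactions on Neural Networks* **6**, 398–406.
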